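\documentclass[onecolumn,pre,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\mpara}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{A dichotomy for edge-swap Markov chains\\ on graph ensembles with fixed degrees and motif counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Null models for networks are usually sampled by Markov chains that rewire a bounded number of edges per step. Preti, De Francisci Morales, and Riondato showed that no such bound suffices for bipartite graphs with fixed degrees and number of butterflies. We settle the question for every finite family of motif statistics, i.e., linear combinations of subgraph counts, induced or not, in unipartite and in bipartite graphs. A universal bound exists if and only if the degrees already determine the statistics. In particular, there is none for assortativity, nor for the number of paths of length three, for which two edges had been reported to suffice. In every nontrivial case, and for every sufficiently large fixed bound, the state space can reproduce the solution space of an arbitrary 3-CNF formula. In the worst case, an ensemble of $n$-node graphs therefore has $2^{n^{\Omega(1)}}$ components, and a single component can have diameter $2^{n^{\Omega(1)}}$. Deciding whether the chain can move between two given graphs is PSPACE-complete. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no polynomial-time algorithm samples almost uniformly from the graphs that the chain can reach.
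\end{abstract}

\maketitle

\section{Introduction}

A feature of an observed network is significant only in comparison with a null model. A micro-canonical null model consists of all graphs that agree exactly with the observed one on some chosen characteristics. The configuration model fixes the degrees~\cite{fosdick}. To ask whether a feature is explained by local structure, one also fixes quantities such as assortativity~\cite{newman}, clustering~\cite{orsini}, or the counts of small motifs~\cite{milo}.

The usual sampler is a Markov Chain Monte Carlo (MCMC) algorithm that starts from the observed network and repeatedly rewires a few edges. For the configuration model this method is well founded. Swaps of two edges connect the state space~\cite{ryser,fosdick}, and recent preprints prove polynomial mixing for all degree sequences~\cite{fu,openai}. For richer models, Tabourier, Roth, and Cointet~\cite{tabourier} proposed to swap a larger number of edges at once. In this work we determine exactly for which motif constraints a fixed number of edges is enough, and we describe what happens for all the others.

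We treat two settings together. In the \emph{unipartite} setting, graphs are simple and undirected. In the \emph{bipartite} setting, each node also has a fixed side, left or right, all edges join the two sides, and all maps between graphs respect sides. Nodes are labeled.

\begin{definition}[Motif statistic]
Let $\mathrm{sub}(H,G)$ be the number of subgraphs of $G$ isomorphic to $H$. A \emph{motif statistic} is a finite rational linear combination of functions $\mathrm{sub}(H,\cdot)$. It is \emph{degree-determined} if it takes the same value on any two graphs with the same nodes and the same degrees.
\end{definition}

Let $\hom(H,G)$ be the number of maps $V(H)\to V(G)$ that send edges to edges. A \emph{star forest} is a graph whose components are stars, possibly single nodes. The first part of the next fact is standard inclusion--exclusion~\cite{lovasz,cdm}. The second holds because $\hom$ is multiplicative over the components of $H$, and is a sum of powers of degrees when $H$ is a star.

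\begin{fact}\label{fact:hom}
The motif statistics are exactly the functions
\begin{equation}\label{eq:hom}
 f=\sum_H c_H\hom(H,\cdot),
\end{equation}
where the sum is over finitely many pairwise non-isomorphic graphs and the $c_H$ are nonzero rationals. If every $H$ in the sum is a star forest, then $f$ is degree-determined.
\end{fact}

\begin{definition}[Ensemble, $q$-swap]
Let $\F$ be a finite family of motif statistics. The \emph{ensemble} of a graph $G$ is the set of graphs on $V(G)$ that agree with $G$ on the degree of every node and on every $f\in\F$. A \emph{$q$-swap} replaces at most $q$ edges by as many other edges, and keeps every degree. Two graphs in an ensemble are \emph{$q$-connected} if a sequence of $q$-swaps leads from one to the other inside the ensemble. The classes of this relation are the \emph{$q$-components}.
\end{definition}

The $q$-swaps include the switches of Ref.~\cite{tabourier} and the bipartite swap operations of Ref.~\cite{preti} on at most $q$ edges.

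\section{Connectivity of the state space}\label{sec:conn}

A chain that moves by $q$-swaps inside the ensemble never leaves the $q$-component of the observed network. Following Preti, De Francisci Morales, and Riondato~\cite{preti}, we say that $\F$ has a \emph{universal constant} if there is a single $q$ for which every ensemble is one $q$-component.

Those authors proved that the number of butterflies (copies of $K_{2,2}$) has no universal constant. They expected larger structures to be out of reach too, and suspected that even finding the necessary swap size is infeasible. Earlier, Nishimura~\cite{nishimura} had given small ensembles with a fixed number of triangles that require swaps of eight edges, and had asked whether such obstacles also affect samplers that enforce the constraint only loosely. On the positive side, $2$-swaps connect the graphs with a fixed joint degree matrix~\cite{czabarka,alice}.

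The joint degree matrix determines the number of \emph{caterpillars}, i.e., paths of length three, in a bipartite graph. On this basis, Ref.~\cite{preti} states that the number of caterpillars has universal constant $2$. The following example shows that the statement fails when only the degrees and this number are fixed.

Take left nodes $u_1,u_2,u_3$ of degrees $(d_1,d_2,d_3)=(p,p+1,2p)$, together with $p$ right nodes of degree two and $2p+1$ of degree one. Let $k_i$ count the right nodes of degree two that are not adjacent to $u_i$, so that $k_1+k_2+k_3=p$. The number of caterpillars is $\sum_i(d_i-1)(p-k_i)$, which is a constant minus $k_2+pk_3$. In the ensemble where $k_2+pk_3=p$, the vector $(k_1,k_2,k_3)$ is $(0,p,0)$ or $(p-1,0,1)$, and both occur. To pass from the first to the second, every right node of degree two must lose an edge, and $u_2$ must lose $p$ leaves. Some swap thus involves at least $2p$ of the $4p+1$ edges.

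Our main result covers all motif statistics.

\begin{theorem}\label{thm:main}
Fix a finite family $\F$ of motif statistics, in either setting. If all its members are degree-determined, then $2$-swaps connect every ensemble. Otherwise there is a constant $q_0$ such that, for every fixed $q\ge q_0$, the following hold with some $\varepsilon=\varepsilon(\F,q)>0$.
\begin{enumerate}
\item For infinitely many $n$, some ensemble of $n$-node graphs has at least $2^{n^\varepsilon}$ $q$-components, even after isomorphic graphs are identified.
\item For infinitely many $n$, there are two $q_0$-connected $n$-node graphs such that every sequence of $q$-swaps joining them inside their ensemble has length at least $2^{n^\varepsilon}$.
\item Deciding whether two given graphs of one ensemble are $q$-connected is PSPACE-complete. It remains PSPACE-hard under the promise that they are either $q_0$-connected or not $q$-connected.
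\item Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial-time algorithm samples, for every input graph, within total variation distance $1/5$ of the uniform distribution on its $q$-component.
\end{enumerate}
In particular, $\F$ has a universal constant if and only if all its members are degree-determined.
\end{theorem}

The proof of the second case uses only that some expansion~\eqref{eq:hom} contains a graph that is not a star forest. The last implication in Fact~\ref{fact:hom} is therefore an equivalence, and it tells the two cases apart. For example, the second case applies as soon as $\F$ contains one of the following.
\begin{itemize}
\item The number of copies of a connected graph other than a star. The graph itself occurs in the expansion.
\item The number of induced copies of any graph with at least three nodes (unipartite), or with at least two nodes per side (bipartite). The complete, or complete bipartite, graph on these nodes occurs in the expansion.
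\item The sum of $\deg(u)\deg(v)$ over the edges $uv$, which fixes assortativity once the degrees are given. Its expansion consists of the path of length three.
\end{itemize}

All four parts of Theorem~\ref{thm:main} come from one embedding. For a 3-CNF formula $\varphi$, let $\Sol(\varphi)$ be the graph on its satisfying assignments in which two assignments are adjacent when they differ in one variable.

\begin{theorem}\label{thm:univ}
Let $\F$ be a finite family of motif statistics, not all degree-determined. There is a constant $q_0$ such that the following holds for every fixed $q\ge q_0$. For each 3-CNF formula $\varphi$ there are a set $\mathcal S$ of pairwise non-isomorphic graphs on the same $n\le|\varphi|^{O(1)}$ nodes, and maps $\enc\colon\Sol(\varphi)\to\mathcal S$ and $\dec\colon\mathcal S\to\Sol(\varphi)$, computable in polynomial time given $\varphi$, such that $\dec(\enc(\xi))=\xi$ and:
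\begin{enumerate}
\item[(a)] All graphs $\enc(\xi)$ lie in one ensemble. Adjacent assignments have $q_0$-connected images.
\item[(b)] Suppose that a $q$-swap turns $G\in\mathcal S$ into $G'$ and changes no member of $\F$ by more than $\sqrt n$. Then $G'\in\mathcal S$, and $\dec(G)$ and $\dec(G')$ are at distance at most $q$ in $\Sol(\varphi)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:gen} gives the construction, and Appendix~\ref{app:proofs} the proofs. The main difficulty is that we cannot describe the graphs that maximize an arbitrary statistic, so we cannot force any structure by prescribing an extreme value. Instead, we proceed in three steps.
\begin{enumerate}
\item We encode assignments as perfect matchings of an auxiliary graph $\Gamma$, so that changing $q$ edges at once cannot join different components of $\Sol(\varphi)$.
\item We give weights to the nodes of $\Gamma$, and add to each basic move a bounded number of counterweight moves. By Prouhet's identity~\cite{wright}, the combined move preserves all low moments of the weights of matched pairs.
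\item We place the matching in a large background graph, whose motif counts depend on the matching only through these moments. The parts of the background have very different sizes. As a result, preserving a single statistic imposes many separate equations, which forbid every $q$-swap that alters the background or leaves $\Gamma$.
\end{enumerate}

The closest precedent that we know for Theorem~\ref{thm:univ} is the universality of Markov bases of three-way tables, due to De Loera and Onn~\cite{deloera}. There the structure is carried by many linear constraints, whereas here one prescribed number, besides the degrees, is enough. We start from the results of Gopalan et al.~\cite{gkmp} on $\Sol(\varphi)$. Bonamy et al.~\cite{bonamy} proved that reconfiguring perfect matchings is PSPACE-complete, and our first step is a version of their result with a gap between move sizes. Devanny, Eppstein, and Tillman~\cite{devanny} proved NP-hardness of a different task, constructing a graph from its joint degree matrix and number of triangles.

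In the bipartite setting, a separate argument (Appendix~\ref{app:poly}) shows that the necessary swap size always grows polynomially.

\begin{theorem}\label{thm:poly}
Let $\F$ be a finite family of motif statistics of bipartite graphs, not all degree-determined. There is $\delta>0$ such that, for infinitely many $n$, some ensemble of $n$-node graphs is not connected by swaps of at most $n^\delta$ edges, even up to isomorphism.
\end{theorem}

\section{Discussion}

The obstruction found for butterflies~\cite{preti} is shared by every motif statistic that adds information to the degrees. It cannot be removed by choosing other motifs, by counting induced copies, or by fixing finitely many further statistics.

Our results also limit three natural responses to a disconnected state space. The first is to compute the swap size that the instance at hand requires. By part 3 of Theorem~\ref{thm:main}, the least size that joins two given graphs is PSPACE-hard to approximate within any constant factor. The second is to adopt the reachable component as the null model. By parts 2 and 4, the chain may need $2^{n^{\Omega(1)}}$ steps to mix there, and no other efficient algorithm is likely to replace it. The third is to let the statistics deviate a little from their targets. By Theorem~\ref{thm:univ}(b), our components stay separated even if every step may change each statistic by $\sqrt n$.

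Some lower bound on $q$ is needed in parts 2--4. A bipartite $2$-swap on the edges $(u,a)$ and $(v,b)$ changes the number of caterpillars by $-(\deg u-\deg v)(\deg a-\deg b)$. It thus preserves this number exactly when it preserves the joint degree matrix, and by Refs.~\cite{czabarka,alice} that matrix identifies the $2$-component.

These are worst-case statements. Our graphs are highly structured, and the exponents are small. We do not rule out that swap chains work well on typical networks, or that a method of another kind samples the whole ensemble. We also leave open the complexity of deciding whether a whole ensemble is one $q$-component, and whether Theorem~\ref{thm:univ} holds when $q$ grows as a power of $n$. A correctness guarantee for a chain with bounded swaps and a nontrivial motif constraint must, in any case, rest on assumptions about the observed network.

\appendix

\section{Graph Generator}\label{app:gen}

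Let $h_*$ be the largest number of nodes of a graph in the expansions~\eqref{eq:hom} of the members of $\F$. Set
\[
 r=4h_*+1,\qquad q_0=15\cdot 2^r,
\]
and fix $q\ge q_0$. ``Polynomial'' bounds are polynomial in $|\varphi|$, for fixed $\F$ and $q$.

Choose $f\in\F$ whose expansion contains a graph that is not a star forest. Drop the star forests from this expansion, and multiply by a positive integer $K$ that clears the denominators. From now on, $g=\sum_H c_H\hom(H,\cdot)$ denotes the result. Under any swap, the change in $g$ is $K$ times the change in $f$. Let $H_0$ be a graph in $g$ with the largest number $h$ of nodes. Since $H_0$ is not a star forest, it has an edge whose ends both have degree at least two. In particular, $h\ge3$.

We may assume that every clause of $\varphi$ has three literals, on distinct variables. Indeed, tautologies can be deleted, and a shorter clause $\gamma$ can be replaced by $(\gamma\vee t)\wedge(\gamma\vee\neg t)$. If there are fewer than three variables, we first add variables fixed by unit clauses.

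\mpara{Step 1: matchings.}
For each variable $t$ take a \emph{strip}. It consists of two paths $a_0\dots a_{4L}$ and $b_0\dots b_{4L}$, and the \emph{rungs} $a_{4i}b_{4i}$ for $0\le i\le L$. The strip is bipartite, and we put $a_0$ on the left. For $0\le i<L$, its $i$-th \emph{face} is the $10$-cycle between rungs $i$ and $i+1$.

The $a$-path has one more node of even index than of odd index, so a perfect matching of the strip uses exactly one rung. The index $\theta\in\{0,\dots,L\}$ of this rung determines the matching, which we call $P_t(\theta)$. We identify edge sets with their indicator vectors. The \emph{face vector} $P_t(i+1)-P_t(i)$ alternates between $+1$ and $-1$ around face $i$.

To each occurrence of $t$ in $\varphi$ assign an edge of the strip, called a \emph{port}:
\begin{itemize}
\item for a positive occurrence, an edge $a_{4i+2}a_{4i+3}$ with $i\ge L/2+q$, which lies in $P_t(\theta)$ exactly when $\theta>i$;
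\item for a negative occurrence, an edge $a_{4i+1}a_{4i+2}$ with $i<L/2-q$, which lies in $P_t(\theta)$ exactly when $\theta\le i$.
\end{itemize}
We place the ports of a strip at distance more than $2q$ from each other. A polynomial $L$ leaves enough room.

The bipartite graph $\Gamma$ is obtained from the strips as follows. For each clause, delete the ends of its three ports, and add two new disjoint edges, its \emph{slots}. Connect each slot as a substitute for each of the three ports: join the left end of the slot to the remaining neighbor of the left end of the port, and do the same on the right. A face with a port gives two $10$-cycles of $\Gamma$, one through each slot. Let $\mathcal D$ consist of these cycles and of the faces without ports.

Given a vector $\theta=(\theta_t)_t$, call a port of $t$ \emph{active} if it lies in $P_t(\theta_t)$. Call $\theta$ \emph{feasible} if every clause has an active port. A feasible $\theta$ defines a perfect matching $M_\theta$ of $\Gamma$. Start from the matchings $P_t(\theta_t)$ and discard the active ports. In each clause, assign the inactive ports, of which there are at most two, to the slots in order. Redirect the two matching edges that cover the ends of an inactive port to the ends of its slot. Finally, add the unassigned slots.

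Since $P_t(\theta_t)$ is $P_t(0)$ plus the face vectors with $i<\theta_t$, we can write
\begin{equation}\label{eq:affine}
 M_\theta=M_*+\sum_{\eta\in\mathcal D}\sigma_\eta(\theta)\,z_\eta ,
 \qquad \sigma_\eta(\theta)\in\{0,1\}.
\end{equation}
Here $M_*$ is an integer vector independent of $\theta$, and $z_\eta$ alternates between $+1$ and $-1$ around $\eta$. If $\eta$ is face $i$ of $t$ and has no port, then $z_\eta$ is the face vector, and $\sigma_\eta=1$ means $\theta_t>i$. If $\eta$ passes through a slot, then $z_\eta$ is $-1$ on the slot, and $\sigma_\eta=1$ means that the port is inactive and assigned to this slot. A unit change in one $\theta_t$, between feasible vectors, changes at most three of the $\sigma_\eta$.

\mpara{Step 2: counterweights.}
For each $\eta\in\mathcal D$, add disjoint copies of $\eta$ numbered $j=1,\dots,2^r-1$. The nodes of $\Gamma$ and of these copies are the \emph{terminals}, and $C$ is their set. A terminal $c$ has a \emph{base} $v(c)$, the node of $\Gamma$ that it is or that it copies. It also has a \emph{position} $o(c)\in\mathbb Z^{\mathcal D}$. The position is $0$ in $\Gamma$, and it is $j$ times the unit vector of $\eta$ in copy $j$ of $\eta$. Base and position determine the terminal. A pair of terminals is \emph{legal} if they have the same position and their bases are adjacent in $\Gamma$.

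Let $s(j)$ be the sum of the binary digits of $j$. Extend $M_\theta$ to a perfect matching $\widehat M_\theta$ of $C$: in copy $j$ of $\eta$, take the edges where $z_\eta=+1$ if $\sigma_\eta(\theta)+s(j)$ is odd, and the edges where $z_\eta=-1$ otherwise. All its pairs are legal.

Give each terminal the weight
\begin{equation}\label{eq:weights}
 y_c=\lambda_{v(c)}+\langle\mu,o(c)\rangle+\nu\|o(c)\|^2 .
\end{equation}
We choose positive integers $\lambda_v,\mu_\eta,\nu$ so that the weights are distinct and the following holds.
\begin{itemize}
\item[(W)] A sum of at most $2q$ terms $\pm y_cy_{c'}$ vanishes only if it vanishes identically as a polynomial in $\lambda,\mu,\nu$.
\end{itemize}
These requirements ask that polynomially many nonzero polynomials, each of degree at most two, do not vanish. Fix the variables one at a time, keeping all the polynomials nonzero. Each polynomial excludes at most two values at each step, so we find polynomially bounded values in polynomial time. Let $Y=\sum_c y_c$.

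\mpara{Step 3: the background.}
Every node $u$ will have a \emph{type} and two \emph{labels} $c_1(u),c_2(u)\in C$. There are $k$ \emph{ordinary} types $1,\dots,k$, and two terminal types $\mathsf{left}$ and $\mathsf{right}$. In the bipartite setting every type has a side: the terminal types have the sides that their names indicate, and half of the ordinary types are on each side. A pair of types is \emph{admissible} if they are distinct and, in the bipartite setting, on opposite sides.

Adjacency between a node $u$ of type $i$ and a node $v$ of type $j$ is given by one of six \emph{rules}, which depends on the pair of types. The rules are \emph{never}, \emph{always}, and the four \emph{comparison rules} ``adjacent exactly when $c_\alpha(u)=c_\beta(v)$'', for $\alpha,\beta\in\{1,2\}$. Inadmissible pairs, and the pair of terminal types, have the rule never. We choose the other rules to have an extension property, like that of random graphs~\cite{er}.
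\begin{itemize}
\item[(E)] Let $S$ be a set of at most $2q+h$ types. Prescribe a side for a new type (in the bipartite setting), and a rule for each admissible pair that it forms with a member of $S$. Then some ordinary type outside $S$ has this side and these rules.
\end{itemize}
With independent uniform rules, each prescription fails with probability at most $(1-6^{-(2q+h)})^{k/2-2q-h}$, and the number of prescriptions is $O(k^{2q+h})$. Hence (E) can be met with a constant $k$. We fix such rules once, independently of $\varphi$.

Define the polynomially bounded integers
\begin{gather*}
 B=\Big(\sum_H|c_H|\Big)\big[(|C|+2q+k|C|^2)(Y^2+2q)\big]^h,\qquad X=B+1,\\
 N=8K^2kBX^{h^{k+1}},\qquad x_i=NX^{h^i}\quad(1\le i\le k).
\end{gather*}
For each ordinary type $i$ and each $(c,c')\in C^2$, create a \emph{class} of $x_iy_cy_{c'}$ nodes with type $i$ and labels $(c,c')$. Each terminal $c$ is a single node with labels $(c,c)$. Its type is $\mathsf{left}$ or $\mathsf{right}$, according to the side of its base in $\Gamma$. The rules define the \emph{background graph} on these nodes. Their number $n$ is at most $N(1+kY^2X^{h^k})$, so
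\begin{equation}\label{eq:tol}
 K\sqrt n<N/2 .
\end{equation}
For a perfect matching $M$ of $C$ made of legal pairs, let $G(M)$ be the background graph together with $M$. All graphs $G(M)$ have the same degrees.

\section{Proofs}\label{app:proofs}

We first show that small changes of a matching of $\Gamma$ respect the encoding. Let $\overline\Gamma$ be obtained from $\Gamma$ by merging the two slots of each clause $\gamma$ into one edge $e_\gamma$. Equivalently, $\overline\Gamma$ consists of the strips, with the three ports of each clause identified. A perfect matching $M$ of $\Gamma$ projects to a nonnegative integer vector $\overline M$ on the edges of $\overline\Gamma$. We say that $M$ \emph{represents} $\theta$ if
\[
 \overline M=\sum_tP_t(\theta_t)-\sum_\gamma e_\gamma .
\]
In this case $\theta$ can be read from the rungs in $M$, and it is feasible because $\overline M\ge0$. By construction, $M_\theta$ represents $\theta$.

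\begin{lemma}\label{lem:strip}
Let $M$ and $M'$ be perfect matchings of $\Gamma$ with $|M\setminus M'|\le q$. If $M$ represents $\theta$, then $M'$ represents some $\theta'$ with $\|\theta-\theta'\|_1\le q$.
\end{lemma}

\begin{proof}
The vector $M'-M$ is a sum of alternating cycles of length at most $2q$. Consider the projection of one of them. It is an integer vector with sum zero at every node. It meets at most one edge $e_\gamma$, since these edges are more than $2q$ apart. We may thus view it as a vector on one strip, or on three strips glued along one edge.

Its values alternate along the $b$-side of each face. Subtract integer multiples of face vectors so that it vanishes on the $b$-paths. It then vanishes on the rungs too. What remains is supported on a tree and has sum zero at every node, so it is zero.

It follows that $\overline{M'}=\sum_tP'_t-\sum_\gamma e_\gamma$, where $P'_t$ is $P_t(\theta_t)$ plus an integer combination of face vectors. The vector $P'_t$ has sum one at every node of its strip, and is symmetric under exchanging the two paths. On the rungs and on the $b$-path it agrees with $\overline{M'}$, so it is nonnegative everywhere. Hence it is a perfect matching $P_t(\theta'_t)$. Each face between rungs $\theta_t$ and $\theta'_t$ has an edge of $M\setminus M'$ on its $b$-side, which gives the bound.
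\end{proof}

\begin{lemma}\label{lem:const}
All graphs $G(\widehat M_\theta)$ with $\theta$ feasible lie in one ensemble.
\end{lemma}

\begin{proof}
Write each edge of a matching $M$ as $cc'$, with $c$ of type $\mathsf{left}$, and set
\[
 p_{d,d'}(M)=\sum_{cc'\in M}y_c^{d}\,y_{c'}^{d'} .
\]
We claim that, if $H$ has at most $h_*$ nodes, then $\hom(H,G(M))$ depends on $M$ only through the $p_{d,d'}(M)$ with $d+d'\le2h_*$.

Group the maps from $V(H)$ by the types and labels of the images. The size of a group is a product of factors $x_i$ and of at most $2h_*$ weights of labels. Whether its maps are homomorphisms depends only on the types, on which labels are equal, and on which labels are matched in $M$. Now each label is the left or the right end of exactly one edge of $M$. Fix the types, the choice of end for each label, and the partition of the labels according to their edges. The corresponding contribution is a factor independent of $M$, times a sum of the form
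\[
 \sum\ \prod_{l=1}^{m} y_{c_l}^{d_l}\,y_{c'_l}^{d'_l},
 \qquad \sum_l(d_l+d'_l)\le 2h_*,
\]
taken over all tuples of distinct edges $c_1c'_1,\dots,c_mc'_m$ of $M$. Inclusion--exclusion over coincidences among the edges expresses this sum through the $p_{d,d'}(M)$. This proves the claim.

Fix $d+d'\le 2h_*$. Let $\psi_\eta(j)$ be the sum of $y_c^dy_{c'}^{d'}$ over the edges of copy $j$ of $\eta$, with the signs of $z_\eta$. Copy $0$ means $\eta$ itself. By Eq.~\eqref{eq:weights}, $\psi_\eta$ is a polynomial in $j$ of degree at most $4h_*<r$. Equation~\eqref{eq:affine} and the definition of $\widehat M_\theta$ give
\[
 p_{d,d'}(\widehat M_\theta)=\text{const}+\sum_{\eta\in\mathcal D}\sigma_\eta(\theta)\sum_{j=0}^{2^r-1}(-1)^{s(j)}\psi_\eta(j).
\]
Up to sign, the inner sum is the $r$-fold finite difference of $\psi_\eta$ with steps $1,2,\dots,2^{r-1}$. It therefore vanishes, which is Prouhet's identity.
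\end{proof}

The next lemma turns the near-conservation of one statistic into a separate equation for each pair of types. Describe a $q$-swap by the set $Z$ of node pairs that it changes, with $\epsilon(uv)=+1$ for an added edge and $\epsilon(uv)=-1$ for a deleted one. The set $Z$ has at most $2q$ pairs. It touches at most $2q$ nodes, because every touched node loses an edge. Let $Z_{ij}$ be the set of pairs $uv\in Z$ with $u$ of type $i$ and $v$ of type $j$.

\begin{lemma}\label{lem:key}
Suppose that a $q$-swap of $G(M)$ changes $f$ by at most $\sqrt n$. Then, for every admissible pair of types $i,j$ and all $\alpha,\beta\in\{1,2\}$,
\begin{equation}\label{eq:key}
 \sum_{uv\in Z_{ij}}\epsilon(uv)\,y_{c_\alpha(u)}\,y_{c_\beta(v)}=0 .
\end{equation}
\end{lemma}

\begin{proof}
We first express the change $\Delta$ in $g$ as a polynomial in $x_1,\dots,x_k$. Call a node \emph{free} if it is not a terminal and is not touched by $Z$. For each $H$ in $g$, group the maps from $V(H)$ by recording, for each node, its image if the image is not free, and the class of its image otherwise. Before the swap, and also after it, either all or none of the maps in a group are homomorphisms.

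A group contributes to $\Delta$ only if it sends some edge onto a pair in $Z$. It then sends at most $h-2$ nodes to free nodes. Its size is a product of at most $h-2$ factors $x_iy_cy_{c'}-\tau$, where $\tau\le2q$ counts the touched nodes of the class. So $\Delta$ is an integer polynomial in $x_1,\dots,x_k$ of degree at most $h-2$. The absolute values of its coefficients sum to at most $B$.

Suppose that some coefficient of degree $h-2$ is nonzero. Under the substitution $x_i=NX^{h^i}$, distinct monomials of this degree become $N^{h-2}$ times distinct powers of $X$. Since $X>B$, they contribute a nonzero multiple of $N^{h-2}$. The other terms contribute at most $BN^{h-3}X^{h^{k+1}}\le N^{h-2}/2$ in absolute value. Thus $|\Delta|\ge N/2$, which contradicts Eq.~\eqref{eq:tol}. All coefficients of degree $h-2$ therefore vanish.

We now compute those of the square-free monomials. Name the nodes of $H_0$ as $W\cup\{\mathbf u,\mathbf v\}$, where $\mathbf{uv}$ is an edge whose ends have degree at least two. In the bipartite setting, let $\mathbf u$ be the left end, and write the pairs of $Z$ with the left end first. Introduce a variable $A_e$ for each possible edge $e\ne\mathbf{uv}$ on these $h$ nodes, and define the multilinear polynomial
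\[
 Q(A)=\sum_{H:\,|V(H)|=h}c_H\sum_{\phi}\ \prod_{e\in\phi(E(H))\setminus\{\mathbf{uv}\}}A_e .
\]
Here $\phi$ ranges over the bijections $V(H)\to V(H_0)$ that send some edge onto $\mathbf{uv}$. In the unipartite setting, $Q$ is symmetric in $\mathbf u$ and $\mathbf v$.

Assign distinct ordinary types $i_w$ to the nodes $w\in W$, respecting sides. A group contributes to the coefficient of $\prod_w x_{i_w}$ only if it has exactly one free image of each type $i_w$. Then $H$ has $h$ nodes, and its two other nodes form an edge that is sent onto a pair in $Z$. Dividing this coefficient by $Y^{2(h-2)}$, we obtain
\begin{equation}\label{eq:first}
 \sum_{uv\in Z}\epsilon(uv)\,\mathbb E\big[Q(A^{uv})\big]=0 .
\end{equation}
In this expectation, each $w\in W$ has type $i_w$ and two random labels. All labels are independent, and each equals $c$ with probability $y_c/Y$. The vector $A^{uv}$ records the adjacencies given by the rules when $u,v$ take the places of $\mathbf u,\mathbf v$.

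A monomial of $Q$ determines $H$ up to isomorphism. So the monomial formed by the edges of $H_0$ other than $\mathbf{uv}$ has coefficient $c_{H_0}|\mathrm{Aut}(H_0)|\ne0$. It contains variables $A_{w_1\mathbf u}$ and $A_{w_2\mathbf v}$, where possibly $w_1=w_2$. Hence $\partial^2Q/\partial A_{w_1\mathbf u}\partial A_{w_2\mathbf v}$ is a nonzero multilinear polynomial in the other variables. It takes a value $\kappa\ne0$ at some $0$--$1$ point $A^*$.

Fix $i,j,\alpha,\beta$, where we may assume that $Z_{ij}\ne\emptyset$ and, in the bipartite setting, that $i$ is on the left. Let $S$ be the set of types touched by $Z$. Using (E) repeatedly, choose the types $i_w$ outside $S$ with the following rules.
\begin{itemize}
\item The rule between $i_{w_1}$ and $i$ is either never, or it compares label $1$ of the former with label $\alpha$ of the latter.
\item The rule between $i_{w_2}$ and $j$ is either never, or it compares label $2$ of the former with label $\beta$ of the latter.
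\item All other rules among the $i_w$, and between them and $i,j$, are always or never according to $A^*$, with $i,j$ in the places of $\mathbf u,\mathbf v$.
\item All rules between the $i_w$ and $S\setminus\{i,j\}$ are never.
\end{itemize}
The first two items give four choices, and so four instances of Eq.~\eqref{eq:first}. Their terms depend on the $i_w$ only through the listed rules. Add the two instances with zero or two comparisons, and subtract the other two.

If a pair in $Z$ has no node of type $i$, or none of type $j$, then its term does not depend on one of the two choices, and it cancels. For $uv\in Z_{ij}$, multilinearity leaves $\epsilon(uv)\kappa$ times the probability that $c_1(w_1)=c_\alpha(u)$ and $c_2(w_2)=c_\beta(v)$. These events are independent even if $w_1=w_2$. The probability is therefore $y_{c_\alpha(u)}y_{c_\beta(v)}/Y^2$, which proves Eq.~\eqref{eq:key}.
\end{proof}

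\begin{lemma}\label{lem:rigid}
A $q$-swap of $G(M)$ that changes $f$ by at most $\sqrt n$ yields a graph $G(M')$, where $M'$ is again a perfect matching of $C$ made of legal pairs.
\end{lemma}

\begin{proof}
Consider an instance of Eq.~\eqref{eq:key}, and write its terms as $\epsilon\,y_cy_{c'}$. By (W), it vanishes identically in $\lambda,\mu,\nu$. The coefficient of $\lambda_v\lambda_{v'}$ shows that each unordered pair of bases occurs equally often with each sign. Summing the coefficients of the $\mu_\eta^2$ gives $\sum\epsilon\,\langle o(c),o(c')\rangle=0$. Summing those of the $\lambda_v\nu$ gives $\sum\epsilon\,(\|o(c)\|^2+\|o(c')\|^2)=0$. Hence
\[
 \sum\epsilon\,\|o(c)-o(c')\|^2=0 .
\]
We conclude the following.
\begin{itemize}
\item[($*$)] If $o(c)=o(c')$ in every negative term, then every positive term has $o(c)=o(c')$, and has the same pair of bases as some negative term.
\end{itemize}

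Let $i,j$ be an admissible pair other than the pair of terminal types. If its rule is never or always, then all terms in Eq.~\eqref{eq:key} have the same sign, so $Z_{ij}$ is empty. If it has a comparison rule, use the indices $\alpha,\beta$ of that rule. Every deleted edge then has $c=c'$. By ($*$), every added edge has $c=c'$ too, which is impossible because such a pair is already adjacent. So no edge is added, and Eq.~\eqref{eq:key} shows that none is deleted.

For the pair of terminal types, the deleted edges belong to $M$ and are legal. By ($*$) the added edges are legal, and by the count of bases they are equally many.

Only pairs of nodes of the same type remain, in the unipartite setting. These can only be added. Since a swap adds as many edges as it deletes, $Z$ contains none of them. The background is thus unchanged, and the preservation of degrees makes $M'$ a perfect matching.
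\end{proof}

\begin{lemma}\label{lem:iso}
If $G(M)$ and $G(M')$ are isomorphic, then $M=M'$.
\end{lemma}

\begin{proof}
The degree of a node $u$ is $\sum_i x_ie_i(u)$ plus the number of its terminal neighbors, which is less than $N$. Here $e_i(u)$ is $0$, $Y^2$, or $Yy_c$ for a label $c$ of $u$, according to whether the rule between $i$ and the type of $u$ is never, always, or a comparison. Since $X>Y^2$, the degree determines all the $e_i(u)$. By (E), the set of $i$ with $e_i(u)=Y^2$ determines the type of $u$. If $u$ is a terminal $c$, then (E) also gives an $i$ with $e_i(u)=Yy_c$, and this determines $c$. So each terminal is the only node of its degree, and any isomorphism fixes it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $\mathcal S$ consist of the graphs $G(M)$ such that the restriction of $M$ to $\Gamma$ represents some $\theta$. They are pairwise non-isomorphic by Lemma~\ref{lem:iso}. Let $\dec(G(M))$ make $t$ true exactly when $\theta_t>L/2$. The literal of an active port is then true, so this assignment satisfies $\varphi$. Viewing an assignment as a $0$--$1$ vector, set $\enc(\xi)=G(\widehat M_{L\xi})$. The vector $L\xi$ is feasible, both maps take polynomial time, and $\dec(\enc(\xi))=\xi$.

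(a) Let the solutions $\xi,\xi'$ differ only in $t$. Every clause has a true literal on a variable other than $t$. So we can move $\theta_t$ between $0$ and $L$ in unit steps through feasible vectors. By Lemma~\ref{lem:const}, all the resulting graphs lie in one ensemble. Each step changes at most three $\sigma_\eta$, so it deletes at most $3\cdot5\cdot2^r=q_0$ edges.

(b) By Lemmas~\ref{lem:rigid} and~\ref{lem:strip}, $G'\in\mathcal S$, and the represented vectors satisfy $\|\theta-\theta'\|_1\le q$. Hence $\dec(G)$ and $\dec(G')$ differ in at most $q$ variables. Each clause has a port that is active for $\theta$. For its variable $t$, we have $\theta_t>L/2+q$ if the literal is positive, and $\theta_t<L/2-q$ if it is negative. This literal is therefore true in both assignments. We can thus flip the differing variables one at a time without leaving $\Sol(\varphi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
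The first case is the classical connectivity of the graphs with given degrees~\cite{ryser,fosdick}. For the second, Theorem~\ref{thm:univ} has two consequences. If $\xi,\xi'$ are connected in $\Sol(\varphi)$, then their images are $q_0$-connected. Conversely, if $\ell$ $q$-swaps lead inside the ensemble from $\enc(\xi)$ to a graph isomorphic to $\enc(\xi')$, then $\xi,\xi'$ are at distance at most $q\ell$.

We use two results of Ref.~\cite{gkmp}. Deciding whether two solutions of a 3-CNF formula are connected in $\Sol(\varphi)$ is PSPACE-complete. Moreover, for infinitely many $p$, some 3-CNF formula on $p$ variables has a component of diameter $2^{\Omega(p)}$.

For part 1, take $\bigwedge_{i=1}^p(t_i\leftrightarrow t'_i)$. It has $2^p$ isolated solutions, and $p\le n\le p^{O(1)}$. Part 2 follows from the diameter bound, as a formula on $p$ variables has $O(p^3)$ distinct clauses. The hardness in part 3 follows from the two consequences above. Membership in PSPACE follows by guessing one swap at a time and applying Savitch's theorem.

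For part 4, let $\xi,\xi'$ be solutions of $\varphi$. Add variables $t_1,t_2$, the clause $\neg t_1\vee t_2$, and the clause $t_1\vee\neg t_2\vee l$ for each literal $l$ that is true under $\xi'$. The new formula has the solutions $(\zeta,0,0)$ and $(\zeta,1,1)$ for $\zeta\in\Sol(\varphi)$, and the single further solution $(\xi',0,1)$.

Run the supposed sampler on $\enc(\xi,0,0)$ and on $\enc(\xi,1,1)$. Let $\pi_0$ and $\pi_1$ be the respective probabilities that the output contains a rung of index greater than $L/2$ in the strip of $t_1$. If $\xi$ and $\xi'$ are connected, then the two inputs have the same $q$-component, so $|\pi_1-\pi_0|\le2/5$. If they are not, then the decoded value of $t_1$ is $0$ on the first component and $1$ on the second, so $\pi_1-\pi_0\ge3/5$. A constant number of runs distinguishes these cases with bounded error. This would place a PSPACE-complete problem in BPP.
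\end{proof}

\section{Swaps of Polynomial Size in Bipartite Graphs}\label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Choose $f\in\F$ and two graphs with equal degrees on which $f$ differs. After adding isolated left nodes to both, the difference is a nonzero polynomial in the number of added nodes. So we can fix $k\ge\max(7,h_*|\F|+2)$ such that $f$ is not degree-determined on the graphs with left nodes $1,\dots,k$.

Up to relabeling its right nodes, such a graph is a vector $x\in\mathbb N^R$, where $R=2^k$ and $x_S$ counts the right nodes with neighborhood $S$. By Eq.~\eqref{eq:hom}, each member of $\F$ is a polynomial in $x$ of degree at most $h_*$. Let $V\subseteq\mathbb R^R$ be the space of directions that preserve the left degrees and the number of right nodes of each degree. Let
\[
 U=\{z\in V: f(x+z)=f(x)\text{ for all }x\}.
\]
A polynomial that is invariant under the integer multiples of $z$ is invariant under the real ones, so $U$ is a subspace. Permutations of the left nodes preserve $V$ and $U$.

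Since $2$-swaps connect the graphs with given degrees, some $2$-swap changes $f$. Its vector
\[
 z=e_{S\cup\{u\}}+e_{T\cup\{v\}}-e_{S\cup\{v\}}-e_{T\cup\{u\}},\qquad u,v\notin S\cup T,
\]
lies in $V\setminus U$. Among the other $k-2\ge5$ left nodes, two agree on membership in both $S$ and $T$. Exchanging these two, and also $u$ with $v$, is an even permutation that sends $z$ to $-z$. So the alternating group acts nontrivially on $V/U$. For $k\ge7$, its nontrivial irreducible representations have dimension at least $k-1$~\cite{jk}. Hence
\begin{equation}\label{eq:codim}
 \dim V-\dim U\ge k-1\ge h_*|\F|+1 .
\end{equation}

Let $q$ be large, and set $N=2h_*(2q+1)^R$. Call $x$ \emph{good} if $f(x+z)\ne f(x)$ for every integer vector $z\in V\setminus U$ with $\|z\|_\infty\le q$. By the Schwartz--Zippel lemma~\cite{schwartz} and a union bound, at least half of the box $\{1,\dots,N\}^R$ is good. Goodness is invariant under translation by $U$, and a $q$-swap changes each coordinate by at most $q$. So every sequence of $q$-swaps that preserves $f$ and starts from a good $x$ stays in $x+U$.

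On the box, the degree data take $O(N^{R-\dim V})$ values, and the statistics jointly take $O(N^{h_*|\F|})$ values. By Eq.~\eqref{eq:codim}, some $\Omega(N^{\dim U+1})$ good points share all these values. With the right nodes labeled in order of degree, they lie in one ensemble. Let $x$ be one of them. The images of $x+U$ under permutations of the left nodes contain at most $k!\,N^{\dim U}$ points of the box. For large $q$, some graph of the ensemble therefore has no isomorphic copy that is $q$-connected to $x$. The number of nodes is $O(N)=O(q^R)$, so any $\delta<1/R$ works.
\end{proof}

\end{document}
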